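# THE QUADRATIC DELAY BETWEEN MAX-MIN AND MIN-MAX NORMS OF MATRIX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a square matrix $A$, let $\psi_k$ be the largest relative residual that $k$ steps of GMRES can leave, and let $\varphi_m$ be the least value of $\|p(A)\|$ over polynomials of degree at most $m$ with $p(0)=1$. It is shown that

$$\varphi_{12k^2}\le\big((2k)^c\,\psi_k\big)^{12k}$$

for every $A$ and $k$, where $c$ is an absolute constant. The quadratic growth of the degree is necessary: $\psi_k$ can be arbitrarily small while $\varphi_{k(k-1)-1}$ is arbitrarily close to one. It follows that the largest number of steps needed for $\varphi_m\le 1/2$, given $\psi_k\le1/2$, lies between $k(k-1)$ and $O(k^2\log^2 2k)$. The displayed inequality also holds for the Arnoldi process. For GMRES, with probability $1-\eta$, it remains true when $\psi_k$ is replaced by $1/\eta$ times the larger of the residual norms obtained for $A$ and $A^*$ from one unnormalized standard Gaussian right-hand side. The upper bounds come from a theorem on commuting matrices that need not be normal.

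**Key words.** GMRES, ideal GMRES, Arnoldi, commuting matrices, minmax

**AMS subject classifications.** 65F10, 15A60, 49K35

## 1. Introduction

Convergence bounds for Krylov subspace methods are usually obtained by separating the matrix from the starting vector. When GMRES [13] is applied to $Ax=b$ with zero initial guess, its residual at step $k$ has norm

$$\rho_k(A,b)=\min_{\deg p\le k,\ p(0)=1}\|p(A)b\|,$$

and therefore

$$\psi_k(A)\equiv\max_{\|b\|=1}\rho_k(A,b)\ \le\ \min_{\deg p\le k,\ p(0)=1}\|p(A)\|\equiv\varphi_k(A).\tag{1}$$

The two sides are known as worst-case GMRES and ideal GMRES [7]. The first is what one would like to know. The second is what the standard bounds, based on eigenvectors, the field of values or pseudospectra, actually estimate.

The Arnoldi process leads to the same pair of problems for monic polynomials of degree $k$:

$$\hat\psi_k(A)\equiv\max_{\|b\|=1}\ \min_{p\ \mathrm{monic}}\|p(A)b\|\ \le\ \min_{p\ \mathrm{monic}}\|p(A)\|\equiv\hat\varphi_k(A).\tag{2}$$

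Greenbaum and Gurvits [6] treated (1) and (2) together by considering $C_0+\sum_{i=1}^k\alpha_iC_i$ for general matrices $C_i$. They proved that the max-min equals the min-max when $k=1$ and when the matrices are normal and commute; see also Joubert [9]. They asked whether (1) and (2) are always equalities, and what can be said under weaker conditions on the $C_i$.

Faber, Joubert, Knill and Manteuffel [4] showed that (1) can be strict, and Toh [14] showed that $\psi_3/\varphi_3$ can be arbitrarily small. Later work has examined Jordan blocks [15] and the structure of worst-case vectors [5]. These results leave open how much of the equality survives for a general matrix. If GMRES converges quickly for every right-hand side, how long can ideal GMRES fail to show it?

In this paper the delay is shown to be quadratic. For every $A$ and $k$,

$$\varphi_{12k^2}(A)\le\big((2k)^c\psi_k(A)\big)^{12k},\qquad \hat\varphi_{12k^2}(A)\le\big((2k)^c\hat\psi_k(A)\big)^{12k}.\tag{3}$$

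The constant $c$ is absolute, so neither the order nor the conditioning of $A$ enters. The power $12k$ is the one that $12k$ restarts would give. Thus the first inequality recovers, with a single polynomial, the rate of restarted GMRES up to a factor $(2k)^c$ per cycle. An example shows that for $1\le m<k(k-1)$ neither $\varphi_m$ nor $\hat\varphi_m$ has a bound that tends to zero with $\psi_k$ or $\hat\psi_k$. We know of no published bound for $\varphi_m$ in terms of $\psi_k$ that holds for all matrices with $m$ depending only on $k$.

The proof does not need the worst right-hand side. If $b$ is a standard Gaussian vector in $\mathbb R^n$, then with probability at least $1-\eta$, for all $k$ simultaneously,

$$\varphi_{12k^2}(A)\le\Big((2k)^c\,\eta^{-1}\max\{\rho_k(A,b),\,\rho_k(A^*,b)\}\Big)^{12k}.\tag{4}$$

Here $b$ is not normalized, so $\|b\|$ is about $\sqrt n$. Two random runs therefore give a bound for every right-hand side. The run with $A^*$ cannot be omitted.

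The exact case, in which $\hat\psi_k=0$ implies $\hat\varphi_k=0$, is Kaplansky's theorem on locally algebraic operators [11]. Müller [12] proved an asymptotic analogue for quasialgebraic operators. We use the device of differentiating a relation $P(v)v=0$ with respect to $v$, which is basic in the theory of locally linearly dependent operators [1], [2]. Lemma 2.5 below is modeled on the Dwork–Robba bounds for $p$-adic differential equations [3] and on the lemma on the logarithmic derivative [8]. The Gaussian case uses an inequality of Kane [10].

Matrices, vectors and coefficients in the max-min problems are over a field $\mathbb F$, either $\mathbb R$ or $\mathbb C$. The proofs take place in $\mathbb C^n$ in both cases. The symbol $\|\cdot\|$ denotes the 2-norm, $\langle\cdot,\cdot\rangle$ is linear in its first argument, and $c,c_1,c_2$ are positive absolute constants whose values may change. We write $\partial$ for $d/dt$ and $dF(v)x$ for the derivative of $F$ at $v$ in the direction $x$.

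Section 2 contains the theorems and the example, and Section 3 discusses their limits.

## 2. Main theorems

Let $C_0,\ldots,C_k$ be commuting $n$-by-$n$ matrices, $k\ge1$. Let $\mathcal A$ be the complex span of their monomials of degree at most $12k$, and fix an integer $D\ge\max\{k,\dim\mathcal A\}$. We call a quantity *moderate* if it is at most $(2D)^c$. Put

$$\rho(v)=\min_{\alpha}\Big\|\Big(C_0+\sum_{i=1}^k\alpha_iC_i\Big)v\Big\|,\qquad \psi=\max_{\|v\|=1}\rho(v).$$

Equivalently, $\psi$ is the maximum of $|\langle C_0v,y\rangle|$ over $\|v\|,\|y\|\le1$ subject to $\langle C_iv,y\rangle=0$ for $i\ge1$. Hence the adjoint family $C_0^*,\ldots,C_k^*$ has the same $\psi$.

The plan is as follows. We choose good coefficients depending holomorphically on $v$ and follow the flow of the resulting residual. This produces matrices that may be enormous, but whose large parts all have range in one subspace of dimension at most $k$. The adjoint family gives a second collection of this kind. A product of two matrices from each collection, suitably chosen, has no large part and is a polynomial of degree at most $12k$.

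A *selection of level* $\sigma$ consists of an open ball $\Omega\subset\mathbb C^n$ of radius one and polynomials $\Delta,\Delta_1,\ldots,\Delta_k$ on $\mathbb C^n$, of degree at most $k$, such that on $\Omega$

$$|\Delta(v)-1|\le\tfrac12,\qquad \|P(v)v\|\le\sigma,\qquad\text{where } P(v)=C_0+\sum_{i=1}^k\frac{\Delta_i(v)}{\Delta(v)}C_i .$$

The center of $\Omega$ is arbitrary.

**LEMMA 2.1.** (a) *For every $\sigma\ge\psi$ there is a selection of level $96(k+1)\sigma$.*

(b) *Let $b$ be a standard Gaussian vector in $\mathbb R^n$ and $0<\eta<1$. With probability at least $1-\eta$, there is a selection of level $ck^3\sigma/\eta$ for every $\sigma\ge\rho(b)$.*

*Proof.* Let $l$ be the largest dimension of $\operatorname{span}\{C_1v,\ldots,C_kv\}$. Renumber so that $f(v)=C_1v\wedge\cdots\wedge C_lv$ is not identically zero, with $f=1$ if $l=0$. Put $g(v)=C_0v\wedge f(v)$. Then $\|g(v)\|=\rho(v)\|f(v)\|$ on $\mathbb F^n$.

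Suppose that $f(b)\ne0$ and that, for all complex $h$ with $\|h\|<\delta$,

$$\|f(b+h)-f(b)\|\le\tfrac12\|f(b)\|,\qquad \|g(b+h)\|\le2\sigma\|f(b)\|.\tag{5}$$

Let $u_1,\ldots,u_l$ be an orthonormal basis for the span of $C_1b,\ldots,C_lb$, and put $\Delta(v)=\langle f(v),u_1\wedge\cdots\wedge u_l\rangle$. Then $|\Delta(b)|=\|f(b)\|$, and $|\Delta(v)/\Delta(b)-1|\le\frac12$ for $\|v-b\|<\delta$.

Cramer's rule gives homogeneous polynomials $\Delta_1,\ldots,\Delta_l$ of degree $l$ for which $r=P(v)v$ is orthogonal to all $u_i$. The other $\Delta_i$ are taken to be zero. Since $g(v)=r\wedge f(v)$,

$$\langle g(v),r\wedge u_1\wedge\cdots\wedge u_l\rangle=\|r\|^2\Delta(v),$$

and so $\|r\|\le\|g(v)\|/|\Delta(v)|\le4\sigma$. The function $P$ is homogeneous of degree zero. Dilating by $1/\delta$ and normalizing $\Delta$, we obtain a selection of level $4\sigma/\delta$. It remains to establish (5).

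For (a), let $b$ maximize $\|f\|$ on the unit sphere of $\mathbb F^n$. On that sphere $\|g\|\le\sigma\|f(b)\|$. A vector-valued homogeneous polynomial $G$ of degree $d$ that is bounded by one on the sphere satisfies

$$\|G(b+h)\|\le(1+2\|h\|)^d\qquad(h\in\mathbb C^n).$$

This is clear if $\mathbb F=\mathbb C$. If $\mathbb F=\mathbb R$, write $b+h=x+iy$ with $x,y$ real; we may assume $y\neq0$. For real $z$ we have $\|x+zy\|=\|y\|\,|z-z_0|$, where $\operatorname{Im}z_0\le0$ and $|z_0|=\|x\|/\|y\|$. The maximum principle for $G(x+zy)/(z-z_0)^d$ in the upper half-plane gives $\|G(x+iy)\|\le(\|x\|+\|y\|)^d$, as required.

For $\|h\|\le1/(4k+4)$ it follows that $\|f(b+h)\|\le2\|f(b)\|$ and $\|g(b+h)\|\le2\sigma\|f(b)\|$. The Schwarz lemma now gives (5) with $\delta=1/(24k+24)$.

For (b) we use [10, Lemma 9]: if $p$ is a nonzero real polynomial of degree at most $d$, and $X,Y$ are independent standard Gaussian vectors, then

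$$\Pr\{|p(X)|\le\epsilon|dp(X)Y|\}\le cd^2\epsilon.$$

Let $G\not\equiv0$ be a polynomial of degree at most $d$ with values in a Euclidean space, viewed as a real space. Take $p=\langle G,Z\rangle$ with an independent standard Gaussian $Z$.

Given $X$, the bilinear form $\langle dG(X)Y,Z\rangle$ has second moment $\|dG(X)\|_F^2$ and fourth moment at most $9\|dG(X)\|_F^4$. By the Paley–Zygmund inequality, its modulus is at least $\|dG(X)\|_F/2$ with probability at least $1/16$. Also $|p(X)|\le6\|G(X)\|$ except with probability $1/36$. Since $1/16>1/36$, we conclude that

$$\Pr\{\|dG(X)\|_F>\Lambda\|G(X)\|\}\le cd^2/\Lambda .$$

Apply this to $f$, $g$ and all their derivative tensors, with $\Lambda=ck^3/\eta$. With probability at least $1-\eta$, we have $f(b)\ne0$ and $\|d^jG(b)\|_F\le\Lambda^j\|G(b)\|$ for all $j$ and for $G=f,g$. Taylor's formula then gives $\|G(b+h)-G(b)\|\le(e^{\Lambda\|h\|}-1)\|G(b)\|$ for complex $h$. Thus (5) holds with $\delta=1/(3\Lambda)$. □

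In the next three lemmas we fix a selection of level one. Let $v_0$ be the center of $\Omega$, let $\Omega_R$ be the closed concentric ball of radius $R$, and put $r(v)=P(v)v$. Cauchy's estimate gives $\|dr\|\le2$ on $\Omega_{1/2}$.

We will use the following consequence of the maximum principle on complex lines, valid in any complex normed space. A polynomial of degree at most $N$ that is bounded by $K$ on a ball of radius $R$ is bounded by $K(R'/R)^N$ on the concentric ball of radius $R'\ge R$.

The matrices $P(v)$ may have arbitrarily large norm. They are bounded, however, in a weaker norm that sees everything outside a subspace of moderate dimension.

**LEMMA 2.2.** *There are a moderate $\gamma\ge80$, a subspace $U$ of dimension at most $(k+1)D$, and a norm $\|\cdot\|_*$ on $\mathbb C^n$ such that*

$$\operatorname{dist}(x,U)\le\|x\|_*\le\|x\|,\qquad \|P(v)x\|_*\le\gamma\|x\|_*\quad(v\in\Omega_{1/2}).\tag{6}$$

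*Proof.* The matrices $P(v)$, $v\in\Omega$, span a space of dimension $l\le k+1$. By analyticity, those with $v\in\Omega_{1/2}$ already span it. Choose $b_1,\ldots,b_l\in\Omega_{1/2}$ so that the matrices $P_i=P(b_i)$ span a parallelepiped of maximal volume. Then $P(v)=\sum_j\beta_j(v)P_j$, with $|\beta_j|\le1$ on $\Omega_{1/2}$.

Each $\Delta\beta_j$ is a polynomial of degree at most $k$. Hence $|\beta_j|\le5$ on $\Omega_{1/2+1/(4k)}$, and $\|d\beta_j(b_i)\|\le20k$. Differentiating $r$ at $b_i$ gives

$$P_ix=dr(b_i)x-\sum_j\big(d\beta_j(b_i)x\big)P_jb_i.\tag{7}$$

Multiplying by $P_i$ and using commutativity, we find

$$P_i^2x=P_i\,dr(b_i)x-\sum_j\big(d\beta_j(b_i)x\big)P_j\,r(b_i).\tag{8}$$

Put $\gamma_0=2+20k(k+1)$. Let the unit ball of $\|\cdot\|_*$ be the absolutely convex hull of the vectors

$$\gamma_0^{-s}P_{i_1}\cdots P_{i_s}x,\qquad 0\le s\le l,\quad\|x\|\le1 .$$

This set is compact and contains the Euclidean unit ball. A product of $l+1$ of the $P_i$ has a repeated factor, and (8) shortens the product by one at the cost of a factor $\gamma_0$. Hence $\|P_ix\|_*\le\gamma_0\|x\|_*$, and we may take $\gamma=(k+1)\gamma_0$.

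Finally, put $U=\sum_i\mathcal Ab_i$. By (7) and induction, $P_{i_1}\cdots P_{i_s}x$ is within distance $2^s\|x\|$ of $U$ for $s\le l$. Thus the unit ball of $\|\cdot\|_*$ lies within distance one of $U$. □

Let $\Phi_t$ be the flow of $\partial v=r(v)$ in complex time. For $v\in\Omega_{1/3}$ and $|t|\le1/\gamma$ it is holomorphic, with $\|\Phi_t(v)-v\|\le|t|$ and $\|d\Phi_t\|\le2$. Define

$$E(t,v)=\exp\Big(-\int_0^tP(\Phi_s(v))\,ds\Big).$$

All the matrices involved commute, so $\partial E=-P(\Phi_t(v))E$. For $v\in\Omega_{1/4}$ we therefore have

$$\Phi_t(v)=E(t,v)^{-1}v,\qquad E(-t,\Phi_t(v))=E(t,v)^{-1},\qquad\|E(t,v)x\|_*\le3\|x\|_*.\tag{9}$$

The next lemma is the source of the quadratic bound. Its subspace has dimension at most $k$ and does not depend on $t$.

**LEMMA 2.3.** *For $v\in\Omega_{1/4}$, let $V(v)$ be the orthogonal projection of $\operatorname{span}\{C_1v,\ldots,C_kv\}$ onto $U$. Then*

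$$\operatorname{dist}\big(E(t,v)x,\,V(v)\big)\le5\|x\|\qquad(|t|\le1/\gamma,\ x\in\mathbb C^n).$$

*Proof.* For $u$ near $\Phi_t(v)$ we can write

$$\Phi_{-t}(u)=\exp\Big(-tC_0+\sum_{i=1}^k m_i(u)C_i\Big)u$$

with holomorphic scalar functions $m_i$. At $u=\Phi_t(v)$ the exponential equals $E(t,v)$, by (9), and it maps $u$ to $v$. Differentiation with respect to $u$ gives

$$d\Phi_{-t}(u)x=E(t,v)x+\sum_{i=1}^k\big(dm_i(u)x\big)C_iv .$$

So $E(t,v)x$ is within $2\|x\|$ of the span of the $C_iv$, and its projection onto $U$ is within $2\|x\|$ of $V(v)$. By (6) and (9), it is within $3\|x\|$ of that projection. □

We will combine derivatives of $E$ so as to satisfy $O(k)$ linear conditions. The next two lemmas ensure that this can be done with bounded coefficients and with leading coefficient one.

Both use the classical factorization of Frobenius. If $W_j\not\equiv0$ is the Wronskian of $F_1,\ldots,F_j$, and $W_0=1$, then

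$$\frac{\operatorname{Wr}(F_1,\ldots,F_j,F)}{W_j}=(\partial-\omega_j)\cdots(\partial-\omega_1)F,\qquad \omega_i=\frac{\partial W_i}{W_i}-\frac{\partial W_{i-1}}{W_{i-1}}.\tag{10}$$

Call a space of functions holomorphic in $|t|<\delta$ *$(\nu,\delta)$-regular* if it is annihilated by an operator $(\partial-u_\nu)\cdots(\partial-u_1)$ whose functions $u_j$ are holomorphic and bounded by $1/\delta$ there. The property persists if $\nu$ is increased or $\delta$ decreased.

**LEMMA 2.4.** *Let $Z\subset\mathbb C^n$ be a subspace of moderate dimension. There are $v_*\in\Omega_{1/8}$, $x_*\in\mathbb C^n$, $\nu$ and $\delta\le1/\gamma$, with $\|x_*\|$, $\nu$ and $1/\delta$ moderate, such that the space*

$$\{t\mapsto\langle E(t,v)x,z\rangle:\ z\in Z\}$$

*is $(\nu,\delta)$-regular whenever $\|v-v_*\|\le\delta$ and $\|x-x_*\|\le\delta$.*

*Proof.* Let $J=\dim U$. Consider tuples $\xi=(v,x_0,\ldots,x_J)$, with the norm $\max\{8\|v\|,\|x_0\|_*,\ldots,\|x_J\|_*\}$, and the vector field

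$$X(\xi)=\big(r(v),-P(v)x_0,\ldots,-P(v)x_J\big).$$

Its trajectories are $(\Phi_t(v),E(t,v)x_0,\ldots,E(t,v)x_J)$. Let $\mathcal M$ be the space of functions $\lambda(\xi)=\sum_j\langle x_j,z_j\rangle$ with $z_j\in Z$. It has moderate dimension.

Choose $\lambda_1,\lambda_2,\ldots$ in $\mathcal M$ for as long as

$$W_j=\det(X^{a-1}\lambda_i)_{a,i=1}^j$$

is not identically zero. The chosen functions are independent, so the process stops at some $\nu\le\dim\mathcal M$. Along a trajectory, $W_j$ is the Wronskian of $\lambda_1,\ldots,\lambda_j$. If none of the $W_j$ vanishes on the trajectory, then by maximality the operator (10) with $j=\nu$ annihilates every $\lambda\in\mathcal M$ along it.

The field $\Delta X$ is polynomial of degree at most $k+1$. By induction, $\Delta^{2a}X^a\lambda$ is a polynomial of degree at most $1+2ak$. Hence $W_j=p_j/\Delta^{j(j-1)}$, and the nonzero polynomial $\Pi=\Delta p_1\cdots p_\nu$ has degree at most some moderate $N\geq1$.

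Let $\xi_*=(v_*,x_0^*,\ldots,x_J^*)$ maximize $|\Pi|$ on the closed unit ball about $(v_0,0,\ldots,0)$. Within distance $1/N$ of $\xi_*$ we have $|\Pi|\le e|\Pi(\xi_*)|$. By the Schwarz lemma, $\Pi$ has no zero within distance $1/(4N)$ of $\xi_*$.

Restricting to complex lines, we see that the logarithmic derivative of each factor of $\Pi$ has norm at most $8N^2$ within distance $1/(8N)$ of $\xi_*$. In that region $X$ has norm at most $2\gamma$. A trajectory starting within $1/(16N)$ of $\xi_*$ stays in the region for $|t|<1/(32\gamma N)$, and along it the functions $\omega_i$ of (10) are moderate. Consequently there is $\delta\le1/(128\gamma N)$, with $1/\delta$ moderate, such that $\mathcal M$ is $(\nu,\delta)$-regular along every such trajectory.

The projections of $x_0^*,\ldots,x_J^*$ onto $U$ are linearly dependent. Thus some combination $x_*=\sum_ja_jx_j^*$, with $\max|a_j|=1$, is orthogonal to $U$. By (6),

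$$\|x_*\|=\operatorname{dist}(x_*,U)\le J+1.$$

Given $v$ and $x$ as in the statement, replace $v_*$ by $v$, and add $(x-x_*)/a_j$ to a component $x_j^*$ for which $|a_j|=1$. The new tuple is within $1/(16N)$ of $\xi_*$, and $x$ is a linear combination of its last $J+1$ components. Each function $\langle E(t,v)x,z\rangle$ is therefore an element of $\mathcal M$ evaluated along the trajectory of this tuple. □

The order $\nu$ is much larger than $k$. The following lemma passes from it to an equation whose order matches the dimension of the space. Fix $m\ge1$. For a space $S$ of holomorphic functions of dimension $d\le m$, let $L$ be the monic differential operator of order $d$ with kernel $S$, and put

$$L_S=\partial^{m-d}L=\sum_{a=0}^mc_a(t)\partial^a,\qquad c_m=1.$$

The coefficients are meromorphic.

**LEMMA 2.5.** *Let $S$ be $(\nu,\delta)$-regular, with $\dim S\le m\le\nu$. For all $t$ in the disk $|t|\le\delta/8$, outside a set occupying at most $1/100$ of its area,*

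$$|c_a(t)|\le\big((2\nu)^c/\delta\big)^{m-a}\qquad(0\le a\le m).$$

*Proof.* By scaling, take $\delta=8$, so that $|u_j|\le1$.

We first record an estimate. Suppose that $\omega_1,\ldots,\omega_j$ are holomorphic and bounded by $1/\epsilon$ in the disk of radius $\epsilon$ about $t$. Then the coefficient of $\partial^{j-s}$ in $(\partial-\omega_j)\cdots(\partial-\omega_1)$ has modulus at most

$$(j^3/\epsilon)^s\tag{11}$$

at $t$. Indeed, a term of this coefficient is specified by choosing $s$ factors and, for each, either its own function or a function to its right that it differentiates. There are at most $j^{2s}$ terms, and Cauchy's estimate bounds each by $s!\,\epsilon^{-s}$.

Take a basis $F_1,\ldots,F_d$ of $S$, with Wronskians $W_1,\ldots,W_d$; the case $d=0$ is trivial. Put

$$T=1+\max_j\ \log\frac{\max_{|t|\le6}|W_j|}{\max_{|t|\le1}|W_j|}.$$

By the Poisson–Jensen formula, $W_j$ has at most $cT$ zeros $z$ with $|z|\le4$. Dividing out their Blaschke factors for the disk of radius $6$ and applying Harnack's inequality gives

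$$\Big|\frac{\partial W_j}{W_j}(t)\Big|\le\sum_z\frac1{|t-z|}+cT\qquad(|t|\le2).$$

Call a point of the unit disk *good* if its distance from all these zeros, for all $j$, is at least $2/(c_1\nu T)$. For large $c_1$, the other points occupy at most $1/100$ of the area. Within distance $1/(c_1\nu T)$ of a good point, the functions $\omega_i$ of (10) are bounded by $c_2\nu T^2$, where we may take $c_2\ge c_1\geq 1$.

Put $H=c_2\nu^4T^2$. By (11), at a good point the coefficient of $\partial^a$ in

$$\partial^{\mu-j}(\partial-\omega_j)\cdots(\partial-\omega_1),\qquad j\le d,\quad j\le\mu\le\nu,\tag{12}$$

is bounded by $H^{\mu-a}$. Since $L_S$ is one of these operators, it remains to bound $T$.

Fix a good point $t_0$ and an index $j$. Choose a basis $G_0,\ldots,G_{j-1}$ of $\operatorname{span}\{F_1,\ldots,F_j\}$ such that $\partial^aG_i(t_0)$ is $1$ for $a=i$ and $0$ for the other $a<j$. Its Wronskian is $W_j/W_j(t_0)$. Each basis function $G$ is annihilated by the operators (12). Induction on $\mu$ gives $|\partial^\mu G(t_0)|\le(2H)^\mu$ for $\mu\le\nu$.

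Now set $y_0=G$ and $y_i=(\partial-u_i)\cdots(\partial-u_1)G$. By (11), $|y_i(t_0)|\le(2H)^\nu$ for $i<\nu$. Moreover,

$$\partial y_i=u_{i+1}y_i+y_{i+1},\qquad y_\nu=0.$$

Gronwall's inequality gives $|G|\le e^{18}(2H)^\nu$ in $|t|<8$. By Cauchy's estimate,

$$\max_{|t|\le6}\frac{|W_j(t)|}{|W_j(t_0)|}\le\big(\nu\,\nu!\,e^{18}(2H)^\nu\big)^\nu .$$

Hence $T\le c\nu^2\log(2\nu T)$, which implies $T\le c\nu^3$. □

We can now prove the theorem on commuting matrices. It replaces the normality assumed in [6, Theorem 2.3] by an increase in degree.

**THEOREM 2.6.** *Let $C_0,\ldots,C_k$ commute, and let $\sigma>0$. Suppose that this family and its adjoint family both have selections of level $\sigma$. Then there is a complex polynomial $p$ in $k+1$ variables, of total degree at most $12k$, such that*

$$p(z,0,\ldots,0)=\prod_{j=1}^{12k}(z-\theta_j),\qquad|\theta_j|\le\Gamma\sigma,\qquad\|p(C_0,\ldots,C_k)\|\le(\Gamma\sigma)^{12k},\tag{13}$$

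*where $\Gamma=(2D)^c$. In particular, with a larger $c$, such a polynomial exists for every positive $\sigma\ge\psi$.*

*Proof.* The last assertion follows from the first by Lemma 2.1(a). Dividing all the matrices by $\sigma$, we may assume $\sigma=1$. Primes will denote objects belonging to the adjoint family. Apply Lemma 2.4 to both families with $Z=U+U'$, using common values of $\delta$ and of $\nu\ge3k$. Take $m=3k$ in Lemma 2.5.

**1. Test vectors.** There are unit vectors $w_l,w_l'$, $1\le l\le D$, such that

$$\|Q\|\le\sum_{l=1}^D|\langle Qw_l,w_l'\rangle|\qquad(Q\in\mathcal A).\tag{14}$$

To see this, choose $\dim\mathcal A$ functionals of the form $Q\mapsto\langle Qw,w'\rangle$, with unit $w,w'$, whose determinant on a basis of $\mathcal A$ has maximal modulus. By Cramer's rule, every functional of this form is a combination of the chosen ones with coefficients of modulus at most one.

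**2. Four matrices.** Choose $t_1,t_2,t_1',t_2'$ uniformly in the disk of radius $\delta/16$ about zero. Choose $\zeta_l,\zeta_l'$, $1\le l\le D$, uniformly in the disk of radius $\delta/D$ about zero. All choices are independent. Put

$$v_i=\Phi_{t_i}(v_*),\qquad V_i=V(v_i),\qquad x=x_*+\sum_l\zeta_lw_l,$$

and define $v_i',V_i',x'$ in the same way. For $i=1,2$ let

$$Z_i=V_i+V_1'+V_2',\qquad S_i=\{t\mapsto\langle E(t,v_i)x,z\rangle:\ z\in Z_i\}.$$

Each $S_i$ has dimension at most $3k$ and is $(\nu,\delta)$-regular. With $\tau_1=t_2-t_1$ and $\tau_2=t_1-t_2$, define

$$F_i=(L_{S_i}E)(\tau_i,v_i)=\sum_{a=0}^{3k}c_{ia}\,\partial^aE(\tau_i,v_i),\qquad c_{i,3k}=1 .$$

Since $L_{S_i}$ annihilates $S_i$, we have $F_ix\perp Z_i$. Define $F_1',F_2'$ symmetrically, using $Z_i'=V_i'+V_1+V_2$.

The space $S_1$ does not depend on $t_2$. Conditionally on the other variables, $\tau_1$ is uniform on a disk of radius $\delta/16$ inside $|t|\le\delta/8$. Lemma 2.5 therefore applies at $\tau_1$, except with probability $4/100$. The same holds for the other three operators. Thus, for a moderate $H\ge1$ and with probability at least $84/100$,

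$$|c_{ia}|,\ |c_{ia}'|\le H^{3k-a}\qquad\text{for all } i,a.\tag{15}$$

We also need derivatives of $c_{1a}$ with respect to $\zeta$. Fix $t_1,t_1',t_2'$, and let $d$ be the largest dimension of $S_1$ as $\zeta$ varies. Choose $d$ vectors of $Z_1$ whose functions are independent for some $\zeta$. Their Wronskian $W(t,\zeta)$ is not identically zero and is a polynomial in $\zeta$ of degree at most $d$.

Almost surely $W(\tau_1,\zeta)\ne0$. Near such a $\zeta$ these functions form a basis of $S_1$. The coefficients $c_{1a}$ are then holomorphic in $\zeta$, and $F_1x\perp Z_1$ holds identically. By (10), they agree with rational functions of $\zeta$ having denominator $W^{3k-d+1}$ and degree at most $N=(3k+1)^2$.

A nonconstant rational function $R$ of one variable, of degree at most $N$, takes each value at most $N$ times. The area formula gives

$$\int_{|R|\le K_0}|dR/d\zeta|^2\,d\mathrm{Area}\le\pi NK_0^2 .$$

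Taking $K_0=H^{3k}$ and freezing the other coordinates, we obtain

$$\Pr\Big\{|c_{1a}|\le K_0,\ \Big|\frac{\partial c_{1a}}{\partial\zeta_l}\Big|>\Lambda K_0\Big\}\le\frac{ND^2}{\delta^2\Lambda^2}.$$

For a moderate $\Lambda$, these probabilities, summed over $a$, $l$ and both families, total at most $1/2$. We may therefore fix an outcome for which (15) holds and all the derivatives $\partial c_{1a}/\partial\zeta_l$ and $\partial c_{1a}'/\partial\zeta_l'$ are bounded by $\Lambda H^{3k}$.

**3. The norm of the product.** Write $F_{1l}=\partial F_1/\partial\zeta_l$, and let $\pi_i$ be the orthogonal projection onto $V_i^\perp$. Lemma 2.3 and Cauchy's estimate give

$$\|\pi_i\,\partial^aE(\tau_i,v_i)\|\le5\,a!\,(2/\delta)^a.$$

Hence there is a number $K\le(2D)^{ck}$ such that

$$\|\pi_1F_1\|,\ \|\pi_1F_{1l}\|,\ \|\pi_2F_2\|\le K,\tag{16}$$

and likewise for the adjoint family. Consider the vectors

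$$y=F_2x\perp Z_2,\qquad y_l=\frac{\partial(F_1x)}{\partial\zeta_l}=F_1w_l+F_{1l}x\perp Z_1 .$$

Since $y=\pi_2y$ and $y_l=\pi_1y_l$, their norms are at most $K(1+\|x\|)$. Both are orthogonal to $V_1'+V_2'$. Commutativity gives the identity

$$F_1F_2w_l=F_2y_l-F_{1l}y.\tag{17}$$

Thus $F_1F_2w_l$ is a sum of two terms $Gu$, in which $G$ is a polynomial in $C_0,\ldots,C_k$ and

$$\|\pi_iG\|\le K\ \text{ for some } i,\qquad u\perp V_1'+V_2',\qquad\|u\|\le K(1+\|x\|).$$

Similarly, $F_1'F_2'w_l'$ is a sum of two terms $G'u'$ with the primed and unprimed objects exchanged. The matrices $G$ and $G'^*$ commute, so for the appropriate $i,j$,

$$\langle Gu,G'u'\rangle=\langle G'^*u,G^*u'\rangle=\big\langle(\pi_j'G')^*u,\ (\pi_iG)^*u'\big\rangle .$$

Every factor in the last expression is bounded. For $Q=F_1F_2(F_1'F_2')^*$ we obtain

$$|\langle Qw_l,w_l'\rangle|=|\langle F_1F_2w_l,F_1'F_2'w_l'\rangle|\le4K^4(1+\|x\|)(1+\|x'\|).\tag{18}$$

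**4. The product is a polynomial.** The exponent of $E(t,v)$ is $-tC_0$ plus a combination of $C_1,\ldots,C_k$ with holomorphic scalar coefficients. Repeated differentiation gives

$$\partial^aE(t,v)=E(t,v)\,q_a(C_0,\ldots,C_k),$$

where $q_a$ has total degree at most $a$ and $q_a(z,0,\ldots,0)=(-z)^a$. Hence $F_i=E(\tau_i,v_i)\,p_i(C_0,\ldots,C_k)$, where $p_i$ has degree at most $3k$ and

$$p_i(z,0,\ldots,0)=\sum_{a=0}^{3k}c_{ia}(-z)^a.$$

By (15), the roots of this polynomial have modulus at most $2H$.

Since $v_2=\Phi_{\tau_1}(v_1)$ and $\tau_2=-\tau_1$, equation (9) gives $E(\tau_1,v_1)E(\tau_2,v_2)=I$. The exponentials therefore cancel in $F_1F_2$, and similarly in $F_1'F_2'$. Thus $Q=p(C_0,\ldots,C_k)$ with $p=p_1p_2\bar p_1'\bar p_2'$, where the bars conjugate coefficients.

This polynomial has degree at most $12k$ and satisfies the first two assertions of (13). In particular $Q\in\mathcal A$, and the third assertion follows from (14) and (18). □

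For powers of a single matrix, $D$ is bounded in terms of $k$, and the dimension disappears.

**THEOREM 2.7.** *There is an absolute constant $c$ with the following properties. The inequalities (3) hold for every real or complex square matrix $A$ and every $k\ge1$. If $b$ is a standard Gaussian vector in $\mathbb R^n$ and $0<\eta<1$, then with probability at least $1-\eta$ the inequality (4) holds for all $k\ge1$.*

*Proof.* Take $C_i=A^i$ for GMRES and $C_i=A^{k-i}$ for Arnoldi. In both cases we may take $D=12k^2+1$, so that $\Gamma\le(2k)^c$. Let $p$ be as in (13).

For GMRES, put $q(z)=p(1,z,\ldots,z^k)$. It has degree at most $12k^2$, and $q(0)=\prod_j(1-\theta_j)$. If $\Gamma\sigma\le1/2$, then $|q(0)|\ge2^{-12k}$, so that

$$\varphi_{12k^2}(A)\le(2\Gamma\sigma)^{12k}.\tag{19}$$

If $\Gamma\sigma>1/2$, then (19) holds because $\varphi_m\le1$.

For Arnoldi, $q(z)=p(z^k,z^{k-1},\ldots,1)$ is monic of degree $12k^2$, and $\|q(A)\|\le(\Gamma\sigma)^{12k}$.

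When $A$ is real, taking real parts of the coefficients of the normalized polynomial does not increase the norm. Letting $\sigma$ decrease to $\psi_k$ or $\hat\psi_k$ proves (3).

For (4), apply Lemma 2.1(b) to the powers of $A$ and to those of $A^*$, with failure probability $\eta/(4k^2)$ each. These probabilities sum over $k$ to less than $\eta$. Outside the exceptional events, (19) holds for every

$$\sigma>ck^5\eta^{-1}\max\{\rho_k(A,b),\rho_k(A^*,b)\}.\qquad\square$$

Restarting absorbs the factor $(2k)^c$ and gives a statement about iteration counts.

**COROLLARY 2.8.** *If $\psi_k(A)\le1/2$, then*

$$\varphi_m(A)\le2^{-m/(4k)}\qquad\text{for all } m\ge c\,k^2\log^2(2k).$$

*Proof.* Restarting gives $\psi_{jk}\le2^{-j}$. Choose $j=\lceil c_1\log(2k)\rceil$, with $c_1$ so large that the factor $(2jk)^c$ in (3) is at most $2^{j/2}$. For $m_0=12j^2k^2$, Theorem 2.7 gives $\varphi_{m_0}\le2^{-m_0/(2k)}$. For $m\ge m_0$, use $\varphi_m\le\varphi_{m_0}^{\lfloor m/m_0\rfloor}$. □

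It remains to show that the square is necessary. Like Toh's example [14], the construction uses widely separated scales. It also uses the familiar fact that every upper triangular matrix preserves all invariant subspaces of a Jordan block.

**THEOREM 2.9.** *For every $k\ge2$ and $\epsilon>0$ there is a real nonsingular matrix $A$ of order $n=k(k-1)$ such that*

$$\psi_k(A)\le\epsilon,\qquad\varphi_{n-1}(A)\ge1-\epsilon,$$

*and also $\hat\psi_k(A)\le\epsilon$, while $\hat\varphi_m(A)\ge1/\epsilon$ for $1\le m<n$.*

*Proof.* Assume $\epsilon<1$, and put $d=k-1$ and $\kappa=\epsilon/4$. On $\mathbb F^d$ define

$$Be_j=e_{j-1},\qquad Ye_j=j(d-j)e_{j+1},$$

with $e_0=e_{d+1}=0$. Then $Z=BY-YB$ is diagonal, with the distinct entries $d+1-2j$.

If the last nonzero coordinate of $x_0$ is the $j$th, then $x_0,Bx_0,\ldots,B^{d-1}x_0$ span the same space as $e_1,\ldots,e_j$. This space contains $Zx_0$. By compactness, for each $M\ge1$ there is $a=a(M)\ge1$ such that every $x_0$ with $\|x_0\|\le1$ admits coefficients satisfying

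$$\Big\|Zx_0+\sum_{i=1}^d\alpha_iB^{i-1}x_0\Big\|\le\frac1M,\qquad\sum_i|\alpha_i|\le a.\tag{20}$$

Put $M_1=aM^2$, $\mu=aM_1^2$ and $G=I-\kappa B$. On vectors $x=(x_0,\ldots,x_d)$ with blocks in $\mathbb F^d$, define

$$Tx=(Gx_d,x_0,\ldots,x_{d-1}),\qquad h(x)=Yx_0+\mu\sum_{i=1}^dB^{i-1}x_i,$$

$$|x|^2=\|x_0\|^2+M_1^2\sum_{i=1}^d\|x_i\|^2+M^2\|h(x)\|^2 .$$

Write $|x|=\|Rx\|$ with $R$ real and nonsingular, and let $A=RTR^{-1}$. It suffices to study $T$ in the norm $|\cdot|$. Since $T^k$ acts as $G$ on every block, $T$ is nonsingular. We let $M\to\infty$, with $k$ and $\epsilon$ fixed.

First let $|x|\le1$. Choose $\alpha$ by (20), and put

$$p(z)=1-z^k-\frac{\kappa}{\mu}\sum_{i=1}^d\alpha_iz^i .$$

Then $p(0)=1$ and $-p$ is monic. With $B$ acting blockwise,

$$p(T)x=\kappa\Big(Bx-\mu^{-1}\sum_i\alpha_iT^ix\Big).$$

We have $h(Bx)=Bh(x)-Zx_0$ and $\mu^{-1}h(T^ix)=B^{i-1}x_0+O(1/M_1)$. Hence, by (20),

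$$M\|h(p(T)x)\|\le\kappa\big(2+O(aM/M_1)\big).$$

The square root of the remaining terms of $|p(T)x|^2$ is at most $\kappa(1+O(aM_1/\mu))$. Thus $|p(T)x|\le4\kappa=\epsilon$ for large $M$, uniformly in $x$. This proves the bounds on $\psi_k$ and $\hat\psi_k$.

Next consider polynomials $p$ of degree less than $n=kd$ for which the operator norm of $p(T)$ stays bounded along a sequence $M\to\infty$. Write

$$p(z)=\sum_{i=0}^dz^if_i(z^k),\qquad\deg f_i<d,\qquad F_i=f_i(G).$$

For a unit vector $x_0$, put $x_1=-Yx_0/\mu$ and $x=(x_0,x_1,0,\ldots,0)$. Then $h(x)=0$ and $|x|\to1$. The blocks of $y=p(T)x$ are

$$y_0=F_0x_0+GF_dx_1,\qquad y_i=F_ix_0+F_{i-1}x_1\quad(i\ge1).$$

The boundedness of $|y|$, uniformly in $x_0$, implies first that all the $F_i$ are bounded and then that $F_i=O(1/M_1)$ for $i\ge1$. Therefore

$$h(y)=\Big(YF_0-F_0Y+\mu\sum_{i=1}^dB^{i-1}F_i\Big)x_0+o(1).$$

Since $h(y)=O(1/M)$, the matrix in parentheses tends to zero. Each $F_i$ commutes with $B$, so taking the commutator with $B$ gives $ZF_0-F_0Z\to0$. The off-diagonal entries of $F_0$ therefore tend to zero.

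The map $f\mapsto f(G)$ is an isomorphism from the polynomials of degree less than $d$ onto the polynomials in $B$, and only the constants give diagonal matrices. We conclude that every coefficient of $p$ other than $p(0)$ tends to zero.

This is impossible if $p$ is monic of positive degree, so $\hat\varphi_m(A)\to\infty$ for $1\le m<n$. If $p(0)=1$, then $F_0\to I$ and $\|y_0\|\to1$. Applying this to the minimizing polynomials gives $\varphi_{n-1}(A)\to1$. □

## 3. Further discussion

For $k\ge2$, let $m(k)$ be the least degree such that $\psi_k(A)\to0$ forces $\varphi_{m(k)}(A)\to0$ along every sequence of matrices, of arbitrary orders. The equality considered in [6] would have given $m(k)=k$. Theorems 2.7 and 2.9 give

$$k(k-1)\le m(k)\le12k^2 .$$

At the fixed tolerance $1/2$, Corollary 2.8 and Theorem 2.9 determine the largest delay up to a factor $O(\log^22k)$.

The adjoint is needed in (4). For $n\ge3$, let $A=I-N$, where

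$$Ne_1=0,\qquad Ne_2=Me_1,\qquad Ne_j=\epsilon e_{j-1}\quad(j\ge3).$$

For almost every $b$, put $\beta=\epsilon b_3/b_2$. The matrix $(N^2-\beta N)/(1-\beta)$ is a residual polynomial of degree two in $A$, and its product with $b$ has first component zero. The other components tend to zero with $\epsilon$, uniformly in $M$. On the other hand, the first row of $\sum_{j<n}a_jN^j$ is $(a_0,Ma_1,M\epsilon a_2,\ldots)$, and a residual polynomial has $\sum_ja_j=1$. Hence $\varphi_{n-1}(A)\to1$ as $M\to\infty$ with $\epsilon$ fixed.

We have not optimized the constant $c$, and (3) and (4) are statements about the order of the delay rather than practical stopping criteria. We do not know whether the factor $(2k)^c$ can be replaced by a constant, which would remove the logarithms from Corollary 2.8. The matrices of Theorem 2.9 are constructed with very large scale factors, and the theorem says nothing about the delay under a bound on the condition number.
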